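# Asymptotically Optimal Private Release of Datacubes and Contingency Tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard way to publish marginals under $\varepsilon$-differential privacy is to divide the privacy budget among groups of queries and add Laplace noise. Cormode, Procopiuc, Srivastava and Yaroslavtsev found the best division and its error. We optimize the shape of the noise together with its scale. For every strategy covered by their theorem, this replaces the Laplace constant $2$ in their formula by a quantity $\kappa(r)\le\min\{2,2r\}$, where the rates $r$ obey explicit linear constraints.

For marginals over large attribute domains, we prove that the new formula is the optimal error among *all* $\varepsilon$-differentially private mechanisms, up to a factor $1+o(1)$ as $\varepsilon\to0$. The marginals may have any weights and orders, and may be nested. In this regime Laplace noise is optimal exactly when every marginal can be given rate $2-\gamma\approx1.42$, where $\gamma$ is Euler's constant.

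## 1 Introduction

The marginal of a relation over a set of attributes lists how many tuples take each combination of values. Collections of marginals, up to the full data cube, are among the most common forms of published statistics. Every tuple affects every marginal, so a private release must share one privacy budget among them. We ask how much error this sharing forces.

**Example.** Take $d$ attributes with $n$ values each, and release all $g=\binom d2$ two-way marginals. Laplace noise with the best budgets has mean squared error $2g^2/\varepsilon^2$ per cell. This calibration guards against a tuple whose $g$ cells all receive noise of the same sign. When $2^g$ is much larger than $n^d$, there is usually no such tuple, and budget is wasted.

Our results measure the waste. Let $d\sim\alpha\ln n$, $n\to\infty$ and $\varepsilon\to0$. The least possible error is then $(\kappa(2/\alpha)+o(1))g^2/\varepsilon^2$. The constant $\kappa(2/\alpha)$ equals $2$ for $\alpha\le2/(2-\gamma)=1.4057\ldots$, is strictly smaller beyond that point, and is asymptotic to $4/\alpha$ for large $\alpha$. ∎

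**Earlier approaches.** Many mechanisms factor the queries as $Q=RS$, add independent noise to the strategy answers $Sx$, and apply the recovery matrix $R$ [3, 17, 20]. Cormode, Procopiuc, Srivastava and Yaroslavtsev [9] determined the optimal Laplace budgets when the rows of $S$ form $g$ groups. If group $i$ has weight $w_i$ in the recovery, their error is
$$\frac1{\varepsilon^2}\Big(\sum_{i=1}^g(2w_i)^{1/3}\Big)^3.\tag{1}$$
For Gaussian noise, the best factorization of any marginal workload is now known exactly [25, 16], but these mechanisms do not give pure privacy.

Under pure privacy, geometric mechanisms are optimal for every workload up to polylogarithmic factors [14, 4, 22]. Nikolov [21] found the optimal order of the error for binary marginals of constant order, and a polynomial-time mechanism for order two; see also [7]. These results leave the leading constant undetermined. For a single histogram, Laplace noise is known to be asymptotically optimal as $\varepsilon\to0$ [11]. Noise shapes have been optimized for composition under approximate privacy [2, 12], and a general conversion from approximate to pure privacy appears in [18].

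**Contributions.**

- For every groupable strategy and every recovery matrix, we replace $2w_i$ in (1) by $\kappa(r_i)w_i$, up to a factor arbitrarily close to one (Theorem 3.2). The improvement over (1) can be unbounded.
- For every weighted workload of marginals over large domains, we match this bound with a lower bound against all mechanisms, including biased and data-dependent ones (Theorem 4.1). To our knowledge, this is the first determination of the leading constant for general marginal workloads under pure privacy.
- In the same regime, we characterize the workloads on which the mechanism of [9] cannot be improved (Corollary 4.2).

These results concern accuracy. Our noise is log-concave with dependent coordinates, and we do not give a sampler as fast as that for Laplace noise.

**Organization.** Section 2 gives definitions and tools. Section 3 constructs the noise. Section 4 treats marginals and proves the lower bound, and Section 5 lists open problems.

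## 2 Definitions

A database is a vector $x\in\mathbb Z_{\ge0}^N$ of tuple counts, of unrestricted size. Neighbors differ by the addition or removal of one tuple.

**Definition 2.1.** A mechanism $M$ is *$\varepsilon$-differentially private* if $\Pr[M(x)\in E]\le e^\varepsilon\Pr[M(x')\in E]$ for all neighbors $x,x'$ and all events $E$. Its *error* on a query matrix $Q$ is $\sup_x\mathbb E\|M(x)-Qx\|_2^2$.

Importance weights are absorbed into the rows of $Q$.

**Definition 2.2** ([9]). A strategy $S$ is *groupable* if its rows split into $g$ groups so that every column has exactly one nonzero entry in each group, and all nonzero entries of a group have the same magnitude.

We rescale these entries to $\pm1$, discard zero rows, and order the groups by size, $m_1\ge\dots\ge m_g$. Given $Q=RS$, let $R_i$ consist of the columns of $R$ for group $i$. We assume $R_i\neq0$ and put
$$w_i=\|R_i\|_F^2,\qquad \rho=\max_i\ m_i\|R_i\|_{\rm op}^2/w_i\in[1,m_1].$$

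**Theorem 2.3** ([9, Corollary 3.3 and Theorem 3.4]). *Laplace noise with group budgets proportional to $w_i^{1/3}$ has error (1). If the columns of each $R_i$ have equal norms, no other Laplace budgets do better.*

For nonempty $A\subseteq[g]$, an *$A$-pattern* is the restriction of a column of $S$ to the groups in $A$. Let $D_A\le N$ be the largest number of distinct $A$-patterns that are nonzero in one common row. We write $r(A)=\sum_{i\in A}r_i$.

The letters $i,j,l$ index groups, $c$ indexes rows, and $t$ indexes columns. For a vector $z$, the blocks $z_i$ and $z_{<i}$ are its restrictions to group $i$ and to the earlier groups. We use the following known facts, where $\mathrm{KL}$ denotes relative entropy.

**Fact 2.4** (Marton [19]). *If $p$ is a product measure on $\mathbb R^m$, any law $\nu$ can be coupled with $p$ so that the expected number of differing coordinates is at most $\sqrt{m\,\mathrm{KL}(\nu\|p)/2}$.*

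**Fact 2.5** (Bobkov and Ledoux [6]; see [8, Proposition 1]). *Let $p=e^{-\phi}$ be a density with $\phi$ convex and differentiable, and let*
$$B(z,y)=\phi(z)-\phi(y)-\langle\nabla\phi(y),z-y\rangle .$$
*Every density $\nu$ has a coupling $Z\sim\nu$, $Y\sim p$ with $\mathbb EB(Z,Y)\le\mathrm{KL}(\nu\|p)$.*

**Fact 2.6** (Lovász local lemma; see [13, Theorems 1.1 and 2.1]). *Consider finitely many bad events determined by independent variables, and write $E\sim E'$ if two events share a variable. Suppose that numbers $x_E\in(0,1)$ satisfy $\Pr[E]\le x_E\prod_{E'\sim E}(1-x_{E'})$. Then each bad event $E$ has probability at most $x_E$, conditionally on avoiding any set of the others. Conditioning on avoiding all of them multiplies the probability of any event $F$ by at most $\prod_{E\sim F}(1-x_E)^{-1}$.*

## 3 The Framework

We first describe the possible noise shapes. We then choose a shape and scale for each group, so that independent noise rarely has a large privacy loss. Finally, we modify the joint law slightly so that the loss is always bounded.

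### 3.1 Noise Shapes (Step 1)

Let $p$ be a positive density on $\mathbb R$ with $\ln p$ Lipschitz, and let $F$ be its distribution function. Its *score* $-(\ln p)'$ measures the privacy loss of a small shift. Following the quantile parametrization of [5], put
$$\psi=-(\ln p)'\circ F^{-1},\qquad I(u)=\int_u^1\psi=p(F^{-1}(u)).$$
Since $(F^{-1})'=1/I$, the variance of $p$ is
$$V(\psi)=\frac12\int_0^1\!\!\int_0^1\Big(\int_u^v\frac{ds}{I(s)}\Big)^2du\,dv.\tag{2}$$
Thus $V$ is convex in $\psi$ and decreasing in $I$. Conversely, every bounded $\psi$ with $\int_0^1\psi=0$ and $I>0$ on $(0,1)$ comes from such a density, obtained by integrating $1/I$.

A *shape* is such a $\psi$ with $\psi(1-u)=-\psi(u)$ and $V(\psi)<\infty$. Shapes correspond to even densities, and nondecreasing shapes to even log-concave densities. For $r\ge0$ and $\tau>0$, define
$$E_r(\psi)=\sup\Big\{\int_0^1\psi h:\ h\ge0,\ \int_0^1 h=1,\ \int_0^1 h\ln h\le r\Big\},\qquad \Lambda_\psi(\tau)=\tau\ln\int_0^1e^{\psi/\tau}.$$
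The first quantity is the entropic value-at-risk [1] of the score. It is convex in $\psi$, and concave and continuous in $r$; continuity at $0$ follows from Pinsker's inequality. The Gibbs variational principle gives
$$\Lambda_\psi(\tau)=\sup_{r\ge0}\,\big(E_r(\psi)-\tau r\big).\tag{3}$$

Our bounds use the function
$$\kappa(r)=\inf_{\text{shapes }\psi}V(\psi)E_r(\psi)^2 .$$
Multiplying $\psi$ by $a>0$ divides $V$ by $a^2$ and multiplies $E_r$ by $a$. Optimizing over $a$ shows that, for $w>0$,
$$\inf_\psi\,\big(wV(\psi)+E_r(\psi)\big)=3\big(w\kappa(r)/4\big)^{1/3}.\tag{4}$$

**Lemma 3.1.**

1. *The function $\kappa^{1/3}$ is nondecreasing and concave, and $\kappa(r)\le\min\{2,2r\}$.*
2. *We have $\kappa(r)\ge r/4$ for $r\le1$, and $\kappa(r)/r\to2$ as $r\to0$.*
3. *We have $\kappa(r)=2$ if and only if $r\ge2-\gamma$.*

The proof is in Appendix A. For $b\ge0$, let
$$\Phi_b=\max\Big\{\sum_{i=1}^g\big(w_i\kappa(r_i)\big)^{1/3}:\ r\ge0,\ \ r(A)\le\ln D_A+b\ \text{ whenever }|A|\ge2\Big\}.\tag{5}$$

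**Theorem 3.2.** *There is an absolute constant $C$ with the following property. Let $Q=RS$ with $S$ groupable, let $\varepsilon>0$ and $0<\eta\le1$, and put $b=C\ln(2g\rho/\eta)$. There is a random vector $\zeta$ with an even log-concave density such that $R(Sx+\zeta)$ is $\varepsilon$-differentially private and has error at most $(1+\eta)\Phi_b^3/\varepsilon^2$.*

Since $\kappa\le2$, the quantity $\Phi_b^3/\varepsilon^2$ never exceeds (1). For $g\ge2$, the bound $\kappa(r)\le2r$ and Hölder's inequality also give
$$\Phi_b^3\le2(\ln N+b)\Big(\sum_i\sqrt{w_i}\Big)^2 .$$
For equal weights this improves on (1) by a factor $g/(\ln N+b)$. It also gives, under pure privacy, the $(\varepsilon,\delta)$ bounds of [9] with $\ln N+b$ in place of $\log(2/\delta)$. For binary marginals of constant order, the resulting order of magnitude was already known [21].

### 3.2 Optimal Noise Budgeting (Step 2)

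Constants in $O(\cdot)$ are absolute unless a subscript says otherwise.

**Lemma 3.3.** *Let $b\ge1$. There are even log-concave $C^1$ densities $p_i$, with variances $\sigma_i^2$ and shapes $|\psi_i|\le2/(\eta\sigma_i)$, a family $\mathcal A$ of at most $g$ sets covering $[g]$, and numbers $\tau_A>0$ for $A\in\mathcal A$, such that the following holds. With $\tau_i=\sum_{A\ni i}\tau_A$ and $\Lambda_i=\Lambda_{\psi_i}(\tau_i)$,*
$$\sum_i\Lambda_i+\sum_{A\in\mathcal A}\tau_A(\ln D_A+b)=\varepsilon,\tag{6}$$
$$\sum_iw_i\sigma_i^2\le(1+O(\eta))\frac{\Phi_b^3}{\varepsilon^2},\qquad\sum_i\frac1{\sigma_i}\le2\sqrt g\,\varepsilon.\tag{7}$$

*Proof.* Let $P$ be the compact polytope of all $r\ge0$ with $r(A)\le\ln D_A+b$ for every nonempty $A$. The function $\sum_i\big(w_iV(\psi_i)+E_{r_i}(\psi_i)\big)$ is convex in the shapes, and concave and continuous in $r\in P$. By the minimax theorem [10] and (4), we can choose shapes for which
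$$\mathcal V=\sum_iw_iV(\psi_i)\quad\text{and}\quad\mathcal E=\max_{r\in P}\sum_iE_{r_i}(\psi_i)$$
satisfy $\mathcal V+\mathcal E\le3\cdot4^{-1/3}(1+\eta)\Phi_b$. By the arithmetic–geometric mean inequality, $\mathcal V\mathcal E^2\le(1+\eta)^3\Phi_b^3$.

The polytope $P$ has an interior point. By Lagrange duality and (3), $\mathcal E$ is therefore the infimum of the left side of (6) over positive multipliers $\tau_A$ on all nonempty sets. Choose multipliers of value at most $(1+\eta)\mathcal E$. With the $g$ sums $\tau_i$ held fixed, minimizing this value is a linear program, and a basic optimal solution uses at most $g$ sets.

Replace each $\psi_i$ by its increasing rearrangement. This preserves $\Lambda_i$ and can only increase $I$, so the variance does not increase. Then convolve the density with Laplace noise whose scale is $\eta$ times its standard deviation. The variance grows by a factor $1+2\eta^2$, and the required smoothness and score bound follow. The new score is a conditional expectation of the old one, so $\Lambda_i$ does not increase. A common rescaling of all shapes and multipliers gives (6) and the first part of (7).

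Finally, Lemma 3.1 and (3) give
$$\frac1{2\sqrt g\,\sigma_i}\le E_{1/g}(\psi_i)\le\Lambda_i+\frac{\tau_i}g .$$
Sum over $i$ and use $\sum_i\tau_i/g\le\sum_A\tau_A$, $b\ge1$ and (6). ∎

We now divide group $i$ by $\sigma_i$. Let $a_t$ be column $t$ of $S$ in these units. Let $p=e^{-\phi}$ be the product density whose coordinates in group $i$ have law $p_i$, scaled to unit variance. The *safe set* is
$$\mathcal G=\{y:\ |\langle\nabla\phi(y),a_t\rangle|\le\varepsilon\text{ for all }t\}.$$
For a law $\mu$, put
$$K_i(\mu)=\mathrm{KL}(\mu\|p)-\mathrm{KL}(\mu_{<i}\|p_{<i}).$$
This is the expected relative entropy of groups $i,\dots,g$ conditionally on the earlier groups. Controlling each $K_i$ lets us treat groups of very different sizes.

**Lemma 3.4.** *Suppose $\delta:=8g^2e^{-b}\le1$. There is an even law $\mu$ on $\mathcal G$ with $\mathbb E_\mu y_c^2\le2$ for every row $c$ and $K_i(\mu)\le\delta m_i$ for every $i$.*

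*Proof.* Fix a column $t$ and a sign. Write $\pm\langle\nabla\phi(y),a_t\rangle=\sum_i\xi_i$, with one term for each group. Under $p$ the terms are independent, and $\mathbb Ee^{(\xi_i-\Lambda_i)/\tau_i}=1$. For $A\in\mathcal A$, call the event
$$\sum_{i\in A}\frac{\xi_i-\Lambda_i}{\tau_i}>\ln D_A+b$$
bad. It depends on $t$ only through its $A$-pattern, and by Markov's inequality it has probability at most $e^{-b}/D_A$. If no bad event occurs, multiplying the reverse inequalities by $\tau_A$ and summing gives $\sum_i\xi_i\le\varepsilon$, by (6). Hence $y\in\mathcal G$.

Give each bad event the number $x_E=2e^{-b}/D_A$. The numbers of the events involving any one row sum to at most $4ge^{-b}=\delta/(2g)$. An event involves at most $g$ rows, so Fact 2.6 applies. Let $\mu$ be $p$ conditioned on avoiding all bad events. It is even, and each coordinate law is at most twice that under $p$. This gives the moment bound.

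Let $\pi$ be the probability of avoiding all bad events, and $\pi_i$ the probability of avoiding those that involve only groups before $i$. Then $\mathrm{KL}(\mu\|p)=-\ln\pi$ and $\mathrm{KL}(\mu_{<i}\|p_{<i})\ge-\ln\pi_i$. Each remaining event involves one of the at most $gm_i$ rows in groups $i,\dots,g$. Summing over these events,
$$K_i(\mu)\le\ln\frac{\pi_i}\pi\le-\sum_E\ln(1-x_E)\le2\sum_Ex_E\le\delta m_i.\qquad∎$$

### 3.3 Enforcing Pure Privacy (Step 3)

The law $\mu$ need not be private, because its density drops to zero at the edge of its support. We use it to build a new potential from tangent planes of $\phi$ at safe points. The variational problem below is a regularized form of the one used for moment measures in [23].

**Lemma 3.5.** *Let $\mu$ be as in Lemma 3.4. Suppose $|\partial_c\phi|\le\lambda$ for all $c$, where $\lambda\ge1$, and let $0<\theta<1$. There is an even function $\tilde\phi$, a supremum of affine functions with gradients in $\nabla\phi(\mathcal G)$, such that*
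$$\nu\propto\exp\big(-\theta\phi-(1-\theta)\tilde\phi\big)$$
*has a coupling $Z\sim\nu$, $Y\sim p$ with $\mathbb E\|Z_i-Y_i\|_2^2=O(g\lambda\theta^{-3}\delta^{1/16})\,m_i$ for every $i$.*

*Proof.* **Choosing the potential.** The cost $B$ of Fact 2.5 is a sum of coordinate costs, with $0\le B_c(z_c,y_c)\le2\lambda|z_c-y_c|$. Let $\mathcal T(\nu,\mu)$ be the least value of $\mathbb EB(Z,Y')$ over couplings $Z\sim\nu$, $Y'\sim\mu$. For even laws $\nu$ of finite relative entropy, put
$$J(\nu)=(1-\theta)\mathcal T(\nu,\mu)-\mathrm{KL}(\nu\|p).$$
The independent coupling bounds $\mathcal T(\nu,\mu)$ by $\mathbb E_\nu\phi$ plus a constant independent of $\nu$. Also $(1-\theta)\mathbb E_\nu\phi-\mathrm{KL}(\nu\|p)\le\ln\int e^{-\theta\phi}$. Hence $J^*=\sup J$ is finite.

By Kantorovich duality [24, Theorem 5.10], there are an even law $\nu_0$ and bounded continuous functions $\alpha,\chi$, with $\alpha(z)-\chi(y)\le B(z,y)$ for all $z$ and all $y\in\mathcal G$, such that
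$$(1-\theta)(\mathbb E_{\nu_0}\alpha-\mathbb E_\mu\chi)-\mathrm{KL}(\nu_0\|p)>J^*-\delta.$$
Averaging with reflections makes $\alpha$ and $\chi$ even. Define
$$\tilde\phi(z)=\sup_{y\in\mathcal G}\big\{\phi(y)+\langle\nabla\phi(y),z-y\rangle-\chi(y)\big\}.\tag{8}$$
Then $\phi-\tilde\phi\ge\alpha$, and $(\phi-\tilde\phi,\chi)$ is still a feasible dual pair. By the Gibbs variational principle, the law $\nu$ in the statement maximizes $(1-\theta)\mathbb E_\nu(\phi-\tilde\phi)-\mathrm{KL}(\nu\|p)$. Therefore $J(\nu)>J^*-\delta$.

**Moments.** Write $\phi(z)=\sum_c\phi_c(z_c)$. By Prékopa's theorem, the density of $Z_c$ at $s$ is $e^{-\theta\phi_c(s)}$ times an even log-concave function. The function $\theta\phi_c(s)-\phi_c(\theta s)$ is nondecreasing in $|s|$. So this density is $e^{-\phi_c(\theta s)}$ times a function nonincreasing in $|s|$, and $|Z_c|$ is stochastically dominated by $|Y_c|/\theta$. Log-concave variables of mean zero and unit variance have bounded fourth moments. Hence
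$$\mathbb EZ_c^2\le\theta^{-2},\qquad\mathbb EZ_c^4=O(\theta^{-4}).\tag{9}$$

**Relative entropy.** Fix $i$, and let $m\in[m_i,gm_i]$ be the number of rows in groups $i,\dots,g$. Couple $Z\sim\nu$ and $Y'\sim\mu$ as follows.

1. Couple $Z_{<i}$ and $Y'_{<i}$ optimally, and draw $Y_{\ge i}\sim p_{\ge i}$ independently.
2. Given $Z_{<i}$, couple $Z_{\ge i}$ to $Y_{\ge i}$ by Fact 2.5. The expected cost is at most $K_i(\nu)$.
3. Given $Y'_{<i}$, couple $Y'_{\ge i}$ to $Y_{\ge i}$ by Fact 2.4. They differ in at most $\sqrt\delta\,m$ rows in expectation.

On rows where $Y'_c\ne Y_c$, bound the cost by $2\lambda|Z_c-Y'_c|$. By Cauchy–Schwarz and the second moment bounds, these rows contribute at most $5\lambda\theta^{-1}\delta^{1/4}m$. Thus
$$\mathcal T(\nu,\mu)\le\mathcal T(\nu_{<i},\mu_{<i})+K_i(\nu)+5\lambda\theta^{-1}\delta^{1/4}m.\tag{10}$$

Now compare $\nu$ with $\nu'=\nu_{<i}\otimes p_{\ge i}$. We have $\mathcal T(\nu',\mu)\ge\mathcal T(\nu_{<i},\mu_{<i})$ and $\mathrm{KL}(\nu'\|p)=\mathrm{KL}(\nu\|p)-K_i(\nu)$. It follows that
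$$J(\nu')-\delta\le J(\nu)\le J(\nu')-\theta K_i(\nu)+5\lambda\theta^{-1}\delta^{1/4}m,$$
and so $K_i(\nu)\le6g\lambda\theta^{-2}\delta^{1/4}m_i$.

**The final coupling.** Proceed through the groups in order. Given the past, couple $Z_i$ to a product sample $Y_i$ by Fact 2.4. Then $Y\sim p$, and the expected number of disagreements in group $i$ is at most $\sqrt{m_iK_i(\nu)}$. By (9) and Cauchy–Schwarz,
$$\mathbb E\|Z_i-Y_i\|_2^2=O(\theta^{-2})\,m_i\big(K_i(\nu)/m_i\big)^{1/4},$$
which gives the claim. ∎

*Proof of Theorem 3.2.* Apply the three lemmas with $\lambda=2/\eta$ and $\theta=\eta^2/(4\sqrt g)$, and set $\zeta_i=\sigma_iZ_i$. A shift by $\pm a_t$ changes $\tilde\phi$ by at most $\varepsilon$. By (7), it changes $\theta\phi$ by at most $\theta\lambda\sum_i1/\sigma_i\le\eta\varepsilon$. So the mechanism is $(1+\eta)\varepsilon$-differentially private.

If $C$ is large enough, then $\delta\le1$ and Lemma 3.5 gives $\mathbb E\|Z_i-Y_i\|_2^2\le\eta^2m_i/(g\rho)$. The coordinates of $Y$ are independent, with mean zero and unit variance. By the triangle and Cauchy–Schwarz inequalities,
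$$\big(\mathbb E\|R\zeta\|_2^2\big)^{1/2}\le\Big(\sum_iw_i\sigma_i^2\Big)^{1/2}+\frac\eta{\sqrt g}\sum_i\sigma_i\sqrt{w_i}\le(1+\eta)\Big(\sum_iw_i\sigma_i^2\Big)^{1/2}.$$
Use (7), replace $\varepsilon$ by $\varepsilon/(1+\eta)$, and decrease $\eta$ by a constant factor. ∎

## 4 Optimal Release of Marginals

### 4.1 Bounds for marginals

For a set $T$ of attributes, let $N_T$ be the product of their domain sizes. A workload consists of distinct sets $T_1,\dots,T_g$ and weights $w_i>0$. Marginal $i$ has $m_i=N_{T_i}$ cells, and it contributes $w_i$ times its mean squared error per cell to the total error.

Let $S$ compute these marginals, with one group for each, and let $R$ multiply group $i$ by $\sqrt{w_i/m_i}$. Then $\rho=1$ and
$$D_A=\frac{N_{\bigcup_{i\in A}T_i}}{\min_{i\in A}N_{T_i}}.$$
If every attribute has at least $n$ values, then $D_A\ge n$ whenever $|A|\ge2$.

**Theorem 4.1.** *For every $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property. Consider any weighted workload of $g$ marginals in which every attribute has at least $n\ge(2g)^{C_\eta}$ values, and let $0<\varepsilon\le1/C_\eta$. The infimum $\mathrm{OPT}$ of the error over all $\varepsilon$-differentially private mechanisms satisfies*
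$$(1-\eta)\frac{\Phi_0^3}{\varepsilon^2}\le\mathrm{OPT}\le(1+\eta)\frac{\Phi_0^3}{\varepsilon^2}.$$

The constant $C_\eta$ does not depend on the weights, the orders, the number of attributes, or the ratios between domain sizes.

*Proof of the upper bound.* For large $C_\eta$, the slack in Theorem 3.2 satisfies $b\le\eta\ln n$. If $r$ is feasible for $\Phi_b$, then $r/(1+\eta)$ is feasible for $\Phi_0$. Concavity gives $\Phi_b\le(1+\eta)\Phi_0$. Now decrease $\eta$ by a constant factor. ∎

The lower bound is proved in Section 4.2. Lemma 3.1(3) gives the following criterion.

**Corollary 4.2.** *The value $\Phi_0^3/\varepsilon^2$ equals the Laplace error (1) if and only if*
$$(2-\gamma)|A|\le\ln D_A\quad\text{whenever }|A|\ge2.$$
*When this holds, and under the hypotheses of Theorem 4.1, no mechanism has error below $1-\eta$ times that of the mechanism in [9].*

**Corollary 4.3.** *Let $2\le k<d$ and $g=\binom dk$. Under the hypotheses of Theorem 4.1, the optimal mean squared error per cell for all $k$-way marginals of $d$ attributes with $n$ values each is*
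$$(1\pm\eta)\,\kappa(r)\,\frac{g^2}{\varepsilon^2},\qquad r=\frac{(d-k)\ln n}{g}.$$

*Proof.* Take $w_i=1/g$. By symmetry and concavity, (5) has an optimizer with all rates equal. The constraints become $r\binom sk\le(s-k)\ln n$ for $k<s\le d$. For $k\ge2$, the ratio $\binom sk/(s-k)$ is nondecreasing in $s$, so the constraint at $s=d$ is the strongest. ∎

| Method | $\varepsilon^2\times$ mean squared error per cell |
|---|---|
| Laplace noise on base counts | $2n^{d-k}$ |
| Laplace noise on marginals, optimal budgets [9] | $2g^2$ |
| $K$-norm noise [14, 21] | $O(gd\ln n)$ |
| Theorem 3.2 | at most $(1+\eta)\kappa(r)g^2$ |
| Lower bound for all mechanisms | $(1-\eta)\kappa(r)g^2$ |

*Table 1. All $k$-way marginals in the setting of Corollary 4.3. As $r\to0$, $\kappa(r)g^2\sim2g(d-k)\ln n$.*

### 4.2 The lower bound

Fix a sufficiently small $\eta\le1/4$ and $\varepsilon\le\eta^2$. Fix an $\varepsilon$-differentially private mechanism with finite error $\mathrm{Err}$. We first reduce to smooth additive noise. We then extract a shape from each marginal, and average the privacy constraint over tuples with suitable random weights.

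**Lemma 4.4.** *There are numbers $\sigma_i>0$ and an even, smooth, positive density $\nu$ with the following properties. Let $Z\sim\nu$, $f=-\nabla\ln\nu(Z)$, and $f^{(j)}=\mathbb E[f\mid Z_{\le j}]$.*

1. *$\mathbb E\|Z_i\|_2^2\le(1+4\eta^2)m_i\sigma_i^2$, and $\sum_iw_i\sigma_i^2\le\mathrm{Err}+4\eta\Phi_0^3/\varepsilon^2$.*
2. *$\langle f,S_t\rangle\le(1+\eta)\varepsilon$ for every column $S_t$, and $\|f_i\|_\infty\le1/(\eta\sigma_i)$.*
3. *For $i<j$, $\ \mathbb E\|f_i^{(j)}-f_i^{(j-1)}\|_2^2\le g\,m_j/(\eta^3\sigma_i^2)$.*

*Proof.* The reduction to additive noise is standard [4]. Draw $x$ uniformly from $\{0,\dots,L\}^N$ and consider the law of the vector of cell errors. These laws have bounded second moments, so a subsequence converges weakly as $L\to\infty$. Shifting $x$ by one tuple changes its law by $O(1/L)$ in total variation. Hence the limit law changes by a factor at most $e^\varepsilon$ under each shift $\pm S_t$. Its weighted second moment is at most $\mathrm{Err}$. Average it with its reflection to make it even.

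Let $\Omega=\sum_i\sqrt{w_i}$. The rates $r_i=\sqrt{w_i}/\Omega$ are feasible in (5), so Lemma 3.1(2) gives $\Phi_0^3\ge\Omega^2/4$. Add independent Gaussian noise of variance $s_i^2=\Omega/(\eta\varepsilon\sqrt{w_i})$ to each cell of marginal $i$. The error increases by $\Omega^2/(\eta\varepsilon)\le4\eta\Phi_0^3/\varepsilon^2$. Let $\sigma_i^2$ be the resulting mean square per cell.

Next add independent Laplace noise of scale $\eta\sigma_i$ and Gaussian noise of variance $v\eta^2\sigma_i^2$, where $v\in[1,2]$ will be chosen below. Call the resulting density $\nu$. Part 1 holds, and the Laplace noise gives the bound on $\|f_i\|_\infty$.

Convolution preserves the bound on shifts. Because of the first Gaussian convolution, $\ln\nu(z)+\sum_i\|z_i\|_2^2/(2s_i^2)$ is convex. Therefore
$$\varepsilon\ge\ln\nu(Z-S_t)-\ln\nu(Z)\ge\langle f,S_t\rangle-\sum_i\frac1{2s_i^2}=\langle f,S_t\rangle-\frac{\eta\varepsilon}2 .$$
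This completes part 2.

Let $e_j(v)$ be the differential entropy of $Z_j$ given $Z_{<j}$. The last Gaussian noise gives $e_j\ge\frac{m_j}2\ln(2\pi e\eta^2\sigma_j^2)$, and part 1 gives $e_j\le\frac{m_j}2\ln(4\pi e\sigma_j^2)$. The score of $Z_{\le j}$ is $f^{(j)}_{\le j}$. Apply de Bruijn's identity to $Z_{\le j}$ and to $Z_{<j}$, and subtract. By orthogonality of martingale increments,
$$e_j'(v)\ge\frac{\eta^2}2\sum_{i<j}\sigma_i^2\,\mathbb E\|f_i^{(j)}-f_i^{(j-1)}\|_2^2 .$$
By the mean value theorem, some $v\in[1,2]$ has $\sum_je_j'(v)/m_j\le\frac g2\ln(2/\eta^2)\le g/(2\eta)$. This gives part 3. ∎

The random weights are controlled by a soft covering estimate, in the style of Hayashi [15]. Given a variable $H_c$ for each cell, let $H_l(t)$ be the variable of the cell of marginal $l$ that contains tuple $t$. For a cell $c$ of marginal $i$ and for $j\ge i$, put
$$W_c^{(j)}=\operatorname*{avg}_{t\in c}\ \prod_{l\le j,\ l\ne i}H_l(t).$$

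**Lemma 4.5.** *Let $0<\beta\le1$ and $gn^{-\eta\beta}\le1/2$. Let $r\ge0$ satisfy $r(A)\le(1-\eta)\ln D_A$ whenever $|A|\ge2$. Suppose the $H_c$ are independent and nonnegative, with mean $1$, and $\mathbb EH_c^{1+\beta}\le e^{\beta r_l}$ in marginal $l$. Then, for a cell $c$ of marginal $i$ and $j\ge i$:*

1. *$\mathbb E(W_c^{(j)})^{1+\beta}\le2(m_i/m_j)^{(1-\eta)\beta}$.*
2. *If $m_j\ge n^{-\eta/2}m_i$, then $\mathbb E|W_c^{(j)}-1|\le2\sqrt{g/\beta}\;n^{-\eta\beta/4}$.*

*Proof.* Write $W=W_c^{(j)}$ and fix $t\in c$. For $t'\in c$, let $\Gamma$ be the union of those $T_l$, $l\le j$, on which $t$ and $t'$ agree. Among the first $j$ marginals, the two tuples share a cell exactly in $A_\Gamma=\{l\le j:T_l\subseteq\Gamma\}$.

Split $W=\sum_\Gamma W_\Gamma$ accordingly. At most a fraction $m_i/N_\Gamma$ of the tuples $t'\in c$ contribute to $W_\Gamma$. Conditionally on all the variables $H_l(t)$, the mean of $W_\Gamma$ is therefore at most
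$$\frac{m_i}{N_\Gamma}\prod_{l\in A_\Gamma\setminus\{i\}}H_l(t).$$
The function $s\mapsto s^\beta$ is subadditive and concave. Hence
$$\mathbb EW^{1+\beta}=\operatorname*{avg}_{t\in c}\mathbb E\Big[W^\beta\prod_{l\le j,\ l\ne i}H_l(t)\Big]\le\sum_\Gamma\Big(\frac{m_i}{N_\Gamma}\Big)^\beta e^{\beta r(A_\Gamma\setminus\{i\})}.$$

If $A_\Gamma=\{i\}$, then $\Gamma=T_i$ and the term is $1$. Otherwise we use $D_{A_\Gamma}\le N_\Gamma/m_j$. In both cases the term is at most
$$(m_i/m_j)^{(1-\eta)\beta}\,(m_i/N_\Gamma)^{\eta\beta}.$$
There are at most $g^s$ sets $\Gamma$ with $|\Gamma\setminus T_i|=s$, because $\Gamma$ is determined by choosing, for each new attribute, a set $T_l\subseteq\Gamma$ that contains it. Each such $\Gamma$ has $m_i/N_\Gamma\le n^{-s}$. Summing over $s\ge0$ proves part 1.

In part 2, no $T_l$ with $l\le j$ is a proper subset of $T_i$, since it would have $m_l\le m_i/n<m_j$. So the term with $s=0$ equals $1$, and $\mathbb EW^{1+\beta}\le1+2gn^{-\eta\beta/2}$. As $\mathbb EW=1$, the inequalities of Pinsker and Jensen give
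$$(\mathbb E|W-1|)^2\le2\,\mathbb EW\ln W\le\frac2\beta\ln\mathbb EW^{1+\beta}\le\frac{4g}\beta n^{-\eta\beta/2}.\qquad∎$$

*Proof of the lower bound in Theorem 4.1.* **Rates.** Take an optimizer of (5) for $b=0$ with all rates at most $2-\gamma$. Replace each $r_i$ by $(1-2\eta)r_i+\eta/g$. Then $r(A)\le(1-\eta)\ln D_A$ whenever $|A|\ge2$, and Lemma 3.1 gives
$$\frac\eta g\le r_i\le2,\qquad\kappa(r_i)\ge\frac{r_i}8,\qquad\sum_i(w_i\kappa(r_i))^{1/3}\ge(1-2\eta)\Phi_0.\tag{11}$$

**Shapes.** Take $Z$ from Lemma 4.4 and list the cells marginal by marginal, largest marginal first. Let $U_c$ be the conditional distribution function of $Z_c$ given the earlier cells, evaluated at $Z_c$. This is the Knothe–Rosenblatt transform. Each $U_c$ is uniform and independent of the earlier cells. Define
$$\psi_i(u)=\operatorname*{avg}_{c\text{ in marginal }i}\mathbb E[f_c\mid U_c=u].$$
The conditional expectation of $f_c$, given $Z_c$ and the earlier cells, is the score of the conditional density of $Z_c$. So $\psi_i$ is an average of the quantile scores of these conditional densities. By convexity of (2),
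$$V(\psi_i)\le(1+4\eta^2)\sigma_i^2 .$$
Since $\nu$ is even, $\psi_i(1-u)=-\psi_i(u)$, so $\psi_i$ is a shape. By the definition of $\kappa$, there is a density $h_i^0$ on $(0,1)$ with
$$\int h_i^0\ln h_i^0\le r_i,\qquad\int\psi_ih_i^0\ge(1-O(\eta))\frac{\sqrt{\kappa(r_i)}}{\sigma_i}.$$

Put $\beta=\eta^4$ and $h_i=(h_i^0)^{1/(1+\beta)}/\omega_i$, where $\omega_i$ normalizes the integral to $1$. Jensen's inequality gives $e^{-\beta r_i/(1+\beta)}\le\omega_i\le1$. Hence $\int h_i^{1+\beta}\le e^{\beta r_i}$ and $\mathrm{KL}(h_i^0\|h_i)\le\beta r_i$. By Pinsker's inequality, $\|h_i-h_i^0\|_1\le\eta^2\sqrt{2r_i}$.

Set $H_c=h_i(U_c)$ for the cells of marginal $i$. Using $|\psi_i|\le1/(\eta\sigma_i)$ and (11), we obtain
$$\operatorname*{avg}_c\mathbb E[f_cH_c]=\int\psi_ih_i\ge(1-O(\eta))\frac{\sqrt{\kappa(r_i)}}{\sigma_i}.\tag{12}$$
Here and below, $c$ is averaged over marginal $i$. For large $C_\eta$, these variables satisfy the hypotheses of Lemma 4.5.

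**Averaging the privacy constraint.** Multiply $\langle f,S_t\rangle\le(1+\eta)\varepsilon$ by $\prod_lH_l(t)$, which is nonnegative and has mean $1$. Take expectations and average over $t$. This gives
$$\sum_i\operatorname*{avg}_c\mathbb E\big[f_cH_cW_c^{(g)}\big]\le(1+\eta)\varepsilon.\tag{13}$$

We now remove the factors $W_c^{(g)}$. Fix $i$, and let $j_0\ge i$ be the last index with $m_{j_0}\ge n^{-\eta/2}m_i$. Put $\Delta_c^{(j)}=f_c^{(j)}-f_c^{(j-1)}$. Since $\mathbb E[W_c^{(g)}\mid Z_{\le j}]=W_c^{(j)}$ for $j\ge i$,
$$\mathbb E[f_cH_cW_c^{(g)}]-\mathbb E[f_cH_c]=\mathbb E\big[f_c^{(j_0)}H_c(W_c^{(j_0)}-1)\big]+\sum_{j>j_0}\mathbb E\big[\Delta_c^{(j)}H_cW_c^{(j)}\big].\tag{14}$$
The variable $H_c$ is independent of each $W_c^{(j)}$. So the first term has absolute value at most $\mathbb E|W_c^{(j_0)}-1|/(\eta\sigma_i)$, which Lemma 4.5(2) bounds.

For $j>j_0$, let $X_c=\eta\sigma_i\Delta_c^{(j)}/2$. Lemma 4.4 gives $|X_c|\le1$ and $\operatorname{avg}_c\mathbb EX_c^2\le gm_j/(\eta m_i)$. Apply Hölder's inequality with exponents $(1+\beta)/\beta\ge2$ and $1+\beta$, followed by Lemma 4.5(1):
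$$\Big|\operatorname*{avg}_c\mathbb E[X_cH_cW_c^{(j)}]\Big|^{1+\beta}\le\Big(\frac{gm_j}{\eta m_i}\Big)^\beta\,2e^{2\beta}\Big(\frac{m_i}{m_j}\Big)^{(1-\eta)\beta}=O(g/\eta)\,n^{-\eta^2\beta/2}.$$
Thus the average of (14) over $c$ has absolute value $O_\eta(g^2n^{-\eta^6/4})/\sigma_i$. By (11), this is at most $\eta\sqrt{\kappa(r_i)}/\sigma_i$ when $n\ge(2g)^{C_\eta}$ and $C_\eta$ is large.

Combining this with (12) and (13) gives
$$\sum_i\frac{\sqrt{\kappa(r_i)}}{\sigma_i}\le(1+O(\eta))\varepsilon.$$
By Hölder's inequality,
$$\Big(\sum_i(w_i\kappa(r_i))^{1/3}\Big)^3\le\Big(\sum_iw_i\sigma_i^2\Big)\Big(\sum_i\frac{\sqrt{\kappa(r_i)}}{\sigma_i}\Big)^2 .$$
Now (11) and Lemma 4.4(1) give $\mathrm{Err}\ge(1-O(\eta))\Phi_0^3/\varepsilon^2$. Decreasing $\eta$ by a constant factor finishes the proof. ∎

### 4.3 Consistency and time cost

The mechanism of Theorem 3.2 is unbiased. Projecting its output orthogonally onto the range of $Q$ makes the answers consistent with a single real-valued table. The projection preserves privacy and unbiasedness and does not increase the error. So Theorem 4.1 also holds when consistency is required.

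Under the condition of Corollary 4.2, the fast mechanism of [9] already attains the asymptotic optimum. In general, our density involves the dual potential $\chi$ in (8), for which we give no efficient algorithm.

When all groups have equal size, as in Corollary 4.3, one can take $\chi=0$. Indeed, then $\tilde\phi\le\phi$, so $J(\nu)\ge0$, and (10) with $i=1$ bounds $K_1(\nu)$ and hence every $K_i(\nu)$. Evaluating $\tilde\phi$ is then a concave maximization over gradients with $2N$ linear constraints.

## 5 Concluding Remarks

Choosing the shape of the noise extends cube-root budgeting to the program (5). Over large domains, this program gives the optimal leading constant for every marginal workload and identifies when Laplace noise suffices.

Two questions remain. The first is whether the optimal error can be attained in time polynomial in the size of the output. The second is to find the exact constant for small domains, such as binary attributes. Theorem 3.2 still applies there, but our lower bound does not.

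## A Omitted Proofs

*Proof of Lemma 3.1.* **Part 1.** By (4), a constant multiple of $\kappa^{1/3}$ is an infimum of nondecreasing concave functions. The Laplace shape $\psi(u)=\operatorname{sign}(u-\frac12)$ has $V=2$ and $E_r\le1$, so $\kappa\le2$.

A standard Gaussian convolved with Laplace noise has a bounded score, and $\Lambda(\tau)\le1/(2\tau)$ by Jensen's inequality. By (3), $E_r\le\sqrt{2r}$. Letting the Laplace scale tend to zero gives $\kappa(r)\le2r$.

**Part 2.** Let $Z$ have an even density with bounded score and variance $1$. For $0<a\le1$, use the tilt $h=1+a\sin(aZ)$. For $|y|\le1$,
$$\tfrac12\big[(1+y)\ln(1+y)+(1-y)\ln(1-y)\big]\le\tfrac12y^2(1+y^2).$$
By symmetry, $\mathbb Eh=1$ and $\mathbb Eh\ln h\le r_a:=a^4(1+a^2)/2$. Integration by parts shows that the tilted mean of the score is $a^2\mathbb E\cos(aZ)\ge a^2(1-a^2/2)$. Thus
$$\frac{\kappa(r_a)}{r_a}\ge\frac{2(1-a^2/2)^2}{1+a^2}.$$
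The right side is at least $1/4$ and tends to $2$ as $a\to0$. The numbers $r_a$ cover $(0,1]$.

**Part 3.** All integrals in $u$ below are over $(\frac12,1)$. Put $I_0(u)=1-u$ and $z(u)=-\ln(2-2u)$, so that $du=I_0\,dz=\frac12e^{-z}dz$. Define
$$h^*=\tfrac12(z^2+2z)\ \text{ on }(\tfrac12,1),\qquad h^*=0\ \text{ elsewhere}.$$
Then $\int h^*=\int z^2=\int(z+1)=1$.

Under the tilt $h^*$, the variable $z$ has density $\frac14(z^2+2z)e^{-z}$ and tail function $\frac14(z+2)^2e^{-z}$. Since $\ln h^*=\ln z+\ln(1+z/2)$,
$$\int h^*\ln h^*=\frac{\Gamma'(3)+2\Gamma'(2)}4+\frac14\int_0^\infty(z+2)e^{-z}dz=\Big(\frac54-\gamma\Big)+\frac34=2-\gamma,$$
where $\Gamma$ is the gamma function.

Let $\psi$ be any shape, with quantile function $q(u)=\int_{1/2}^uds/I(s)$. Then $V(\psi)=2\int q^2$. Fubini's theorem gives
$$\int qz=\int(z+1)\frac{I_0}I,\qquad\int\psi h^*=\int(z+1)\frac I{I_0}.\tag{15}$$
By Cauchy–Schwarz, the product of these two quantities is at least $1$, and $(\int qz)^2\le V(\psi)/2$. Hence $V(\psi)(\int\psi h^*)^2\ge2$. So $\kappa(r)=2$ for $r\ge2-\gamma$.

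Now let $r<2-\gamma$. For a bounded function $v$ and small $\tau>0$, take the shape $\psi=1+\tau v$ on $(\frac12,1)$. Then $I/I_0=1+O(\tau)$ uniformly. Expanding with (15), and using (3), gives
$$V(\psi)=2-4\tau\int vh^*+O(\tau^2),\qquad E_r(\psi)\le1+\tau\Big(r+\ln\int e^v\Big)+O(\tau^2),$$
with constants depending on $v$. Therefore
$$\kappa(r)\le2+4\tau\Big(r+\ln\int e^v-\int vh^*\Big)+O(\tau^2).$$
Take $v$ to be $\ln h^*$ truncated to $[-L,L]$. As $L\to\infty$, the expression in parentheses tends to $r-(2-\gamma)<0$. Fixing a large $L$ and then a small $\tau$ proves $\kappa(r)<2$. ∎
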